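# DEGENERACY VERSUS DISTORTION IN SEMIDEFINITE LIFTS OF THE QUADRATIC CONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that a quadratic cone in $\mathbb R^{n+1}$ is replaced by a primal and dual strictly feasible linear semidefinite lift of a cone that approximates it within a factor $R$. Let the lift have $p$ auxiliary variables and $q$ equations. These numbers are the coranks that the lift forces on the Jacobian of the Newton system, at a block that is interior to both cones and at a block whose dual slack is interior to both dual cones. We determine the least possible $R$ for all $n$, $p$ and $q$, up to absolute constants and with no restriction on the number or size of the semidefinite blocks. The answer has three regimes. In particular $(p+1)(q+1)\ge cn^2/R^4$, and the least value of $\max\{p,q\}+1$ is of order $\max\{1,n/R^2\}$.

## 1. SEMIDEFINITE LIFTS OF APPROXIMATE QUADRATIC CONES

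Our notation is close to that of Haeberly [9]. We use the following objects.

- For $N=(N_1,\dots,N_s)$, the space $\mathcal S^N$ consists of the real symmetric block diagonal matrices with these block sizes. Its dimension is $d=\sum_iN_i(N_i+1)/2$, its semidefinite cone is $\mathcal S^N_+$, and $X(i)$ is block $i$ of $X$. A matrix $\omega$ is *block scalar* if $\omega(i)=\omega_iI$ for all $i$.
- A *body* is a compact convex set $C\subset\mathbb R^n$ with $0$ in its interior. Its cone is
$$K_C=\{(x_0,\bar x)\mid x_0\ge0,\ \bar x\in x_0C\}.$$
The dual cone is $K_{C^*}$, where $C^*=\{\bar z\mid \bar x\bullet\bar z\ge-1\text{ for all }\bar x\in C\}$. The unit ball gives the quadratic cone $\mathcal Q^n_+$. The vector $e=(1,0,\dots,0)$ is interior to every $K_C$.
- With $\operatorname{rad}C=\max_{\bar x\in C}\|\bar x\|$, the *distortion* of $C$ is $\operatorname{rad}C\cdot\operatorname{rad}C^*$. This is the ratio of the outer and inner radii of $C$ about $0$.

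Here $\bullet$ is the standard or trace inner product and $\|\cdot\|$ is its norm. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

A mixed semidefinite–quadratic program (SDQP) minimizes a linear function over a product of semidefinite and quadratic cones, subject to independent equations $A_k\bullet X=b_k$. Let $\mathcal L$ be the span of the $A_k$. The Newton system consists of the primal and dual equations, together with $XZ+ZX=0$ on semidefinite blocks and $\mathbf{Arw}(x)z=0$ on quadratic blocks, where
$$\mathbf{Arw}(x)=\begin{bmatrix}x_0&\bar x^T\\ \bar x&x_0I\end{bmatrix}.$$
The kernel of its Jacobian at a solution is identified with the pairs in $\mathcal L^\perp\times\mathcal L$ whose semidefinite blocks $(U,V)$ and quadratic blocks $(u,v)$ satisfy
$$XV+VX+ZU+UZ=0,\qquad \mathbf{Arw}(x)v+\mathbf{Arw}(z)u=0.\tag{1.1}$$
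We call the dimension of this kernel the *corank*. By [9, Theorem 3.1], the corank is zero exactly when the solution is strictly complementary and primal and dual nondegenerate, in the sense of [1, 9]. We call such a solution *regular*.

A *lift* of $C$ is a subspace $\mathcal V$ of some $\mathcal S^N$ and a linear map $\pi:\mathcal V\to\mathbb R^{n+1}$ such that
$$\pi(\mathcal V\cap\mathcal S^N_+)=K_C$$
(compare [8]). We write $\bar\pi$ for the last $n$ coordinates of $\pi$. Two assumptions are part of the definition.

- *Assumption 1:* $\mathcal V$ contains a positive definite matrix.
- *Assumption 2:* $\ker\pi$ contains no nonzero positive semidefinite matrix.

Replacing a constraint $x\in\mathcal Q^n_+$ of an SDQP by
$$x=\pi X,\qquad X\in\mathcal V,\qquad X\succeq0$$
gives the *lifted program*. It can satisfy the primal and dual Slater conditions only if both assumptions hold.

Put $\mathcal V'=(\ker\pi)^\perp$, and define $\pi':\mathcal V'\to\mathbb R^{n+1}$ by
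$$X\bullet Z=\pi X\bullet\pi'Z\qquad(X\in\mathcal V,\ Z\in\mathcal V').\tag{1.2}$$
Then $\ker\pi'=\mathcal V^\perp$. Assumption 1 implies that the dual cone of $\mathcal V\cap\mathcal S^N_+$ is $\mathcal V^\perp+\mathcal S^N_+$, so $\pi'$ maps $\mathcal V'\cap\mathcal S^N_+$ onto $K_{C^*}$. The theorem of the alternative exchanges the two assumptions. Hence $(\mathcal V',\pi')$ is a lift of $C^*$, which we call the *dual lift*.

*Remark 1.1.* Haeberly treats quadratic cones separately because embedding them in semidefinite cones can destroy nondegeneracy [9, Remark 1.1]. We ask how much of this loss can be avoided by choosing the best lift and by accepting an approximate cone.

The behavior of solutions under the arrow embedding is studied in [14, 15]. For exact descriptions of the ball, Kummer [10] gave lower bounds on the matrix order. Li and Shu [11] showed that, for $n\ge2$, the least order is $n$ without projection and $\lceil2\sqrt{n-1}\rceil$ with it. For exact lifts with one block and large $n$, their bound already forces $d-n$ to be of order at least $n$. These results do not cover approximations, such as the polyhedral ones of Ben-Tal and Nemirovski [3]. For polytopes close to the ball, Figiel, Lindenstrauss and Milman [7] proved a trade-off between the numbers of vertices and facets. Corollary 3.3(a) is a semidefinite counterpart of it.

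Our results concern lifts of a single cone as defined above. They do not address reformulations that add terms to the objective.

We will need the following known facts. The Gaussian width of a bounded set $\mathcal X$ is $w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}g\bullet x$, where $g$ is standard Gaussian.

- **(F1)** [2, 13] If $X$ is an extreme point of a section of $\mathcal S^N_+$ by $m$ affine equations, the ranks $a_i$ of its blocks satisfy $\sum_ia_i(a_i+1)\le2m$.
- **(F2)** [17] If $\ell\ge h$, then $\ell$ real polynomials of degree at most two in $h$ variables realize at most $(8\mathrm e\ell/h)^h$ sign vectors in $\{\pm1\}^\ell$.
- **(F3)** (Dudley's inequality [16, Chapter 8]) If $J(\varepsilon)$ is the largest size of an $\varepsilon$-separated subset of $\mathcal X$, then $w(\mathcal X)\lesssim\int_0^\infty\sqrt{\log J(\varepsilon)}\,d\varepsilon$.
- **(F4)** (The $M^*$ bound [16, Chapter 9]) A uniformly random subspace $\mathcal G$ of codimension $p\ge1$ satisfies $\mathbb E\operatorname{diam}(\mathcal X\cap\mathcal G)\lesssim w(\mathcal X)/\sqrt p$.
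- **(F5)** [4, Chapters 3 and 5] If $f$ is $\ell$-Lipschitz, then $f(g)$ has variance at most $\ell^2$. A deviation of $t$ from its mean in a given direction has probability at most $\exp(-t^2/2\ell^2)$.

The next lemma puts a lift and its dual in a common position.

**Lemma 1.2.** *Let $\omega\succ0$ be block scalar with trace $1$. After a block diagonal congruence is applied to the lift, there is a diagonal matrix $\Lambda\succ0$ such that*
$$\Lambda,\ \omega\Lambda^{-1}\in\mathcal V\cap\mathcal V',\qquad\pi\Lambda=\pi'\Lambda=e.$$
*In particular $\|\Lambda\|=1$, and $(\pi X)_0=X\bullet\Lambda$, $(\pi'Z)_0=Z\bullet\Lambda$ for $X\in\mathcal V$, $Z\in\mathcal V'$.*

*Proof.* The set $\{X\in\mathcal V\mid X\succeq0,\ \pi X=e\}$ is compact by Assumption 2. It contains a positive definite matrix by Assumption 1, because $e$ is interior to $K_C$. Let $X_0$ maximize $\sum_i\omega_i\log\det X(i)$ on this set. The gradient $\omega X_0^{-1}$ is orthogonal to $\ker\pi$, so it lies in $\mathcal V'$. In the same way the dual lift gives $Z_0\succ0$ with $\pi'Z_0=e$ and $\omega Z_0^{-1}\in\mathcal V$.

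As in the scaling of Nesterov and Todd [12], choose a block diagonal $T$ for which $TX_0T^T=T^{-T}Z_0T^{-1}$ is a diagonal matrix $\Lambda$. Apply $X\mapsto TXT^T$ to the lift. The dual lift is then transformed by $Z\mapsto T^{-T}ZT^{-1}$, and both gradients become $\omega\Lambda^{-1}$. The last assertions follow from (1.2). □

## 2. DEFECTS AND DISTORTION

We first show that two dimensions attached to a lift measure the degeneracy it creates. We then prove the estimates and give the constructions on which the main theorem rests.

**Definition 2.1.** The *defects* of a lift are $p=\dim\ker\pi$ and $q=\dim\mathcal V^\perp$. We let $R(n,p,q)$ be the infimum of the distortions of the bodies in $\mathbb R^n$ that have a lift with defects at most $p$ and $q$ respectively.

Thus $p$ counts auxiliary variables, $q$ counts equations, and
$$d=n+1+p+q.$$
The dual lift has defects $(q,p)$, so $R(n,p,q)=R(n,q,p)$. The arrow embedding is a lift of the ball with defects $(0,n(n+1)/2)$.

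**Lemma 2.2.** *Let $(x,z)$ be a quadratic block of a regular solution of an SDQP. Replace this block by a lift of $C$ with defects $(p,q)$.*

*(a) Suppose that $z=0$ and $x$ is interior to $K_C$. Then every $X\succeq0$ in $\mathcal V$ with $\pi X=x$, together with $Z=0$, gives a solution of the lifted program of corank at least $p$. The corank equals $p$ if $X\succ0$.*

*(b) Suppose that $x=0$ and $z$ is interior to $K_{C^*}$. Then every $Z\succeq0$ in $\mathcal V'$ with $\pi'Z=z$, together with $X=0$, gives a solution of corank at least $q$. The corank equals $q$ if $Z\succ0$.*

*In both cases a positive definite choice exists.*

*Proof.* A vector lies in the space $\mathcal L^\perp$ of the lifted program exactly when its new blocks lie in $\mathcal V$ and applying $\pi$ to them gives a vector of the original $\mathcal L^\perp$. The same holds for $\mathcal L$, with $\mathcal V'$ and $\pi'$, and likewise for the primal and dual equality constraints. So the stated points are feasible, and they are optimal by (1.2).

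In case (a), equation (1.1) on the new blocks reads $XV+VX=0$. Every $U\in\ker\pi$, completed by zeros, therefore lies in the kernel of the Jacobian. If $X\succ0$, the equation forces $V=0$. Applying $(\pi,\pi')$ to a kernel vector then gives a kernel vector of the original Jacobian, which must be zero. Hence the kernel is a copy of $\ker\pi$. A positive definite $X$ exists as in Lemma 1.2. Case (b) is symmetric. □

Our first lower bound uses only the low rank of extreme points. The random separation step in its proof is Dudley's [6].

**Lemma 2.3.** *If a body of distortion $R$ in $\mathbb R^n$ has a lift with defects $(p,q)$, then $R^2\gtrsim n/\sqrt{(q+1)d}$.*

*Proof.* Scale $C$ so that $\operatorname{rad}C=1$. Put $m=q+1$ and $h=\lceil2\sqrt{md}\rceil$. Each extreme point of $C$ is $\bar\pi X$ for an extreme point $X$ of the compact set $\{X\in\mathcal V\mid X\succeq0,\ (\pi X)_0=1\}$.

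Write $X(i)=Y_iY_i^T$, where $Y_i$ is $N_i\times a_i$ and $a_i=\operatorname{rank}X(i)$. By (F1) and Cauchy–Schwarz, the $Y_i$ have at most $h$ entries in total. Also $\sum_ia_i\le m$, so the number of possible rank vectors is at most
$$\binom{s+m}{m}\le(2\mathrm ed/m)^m\le\exp(h).$$
Extend $\bar\pi$ linearly to $\mathcal S^N$. The set $\mathcal X$ of extreme points of $C$ is then covered by the images of at most $\exp(h)$ quadratic maps from $\mathbb R^h$ to $\mathbb R^n$.

Let $0<\varepsilon\le1$, and take $J=\exp(hy)$ points of $\mathcal X$ that are $\varepsilon$-separated, with $y\ge1$. For two of these points, the angle between $(1,\bar x)$ and $(1,\bar x')$ is at least $\varepsilon/2$. An affine function with independent standard Gaussian coefficients therefore gives them opposite signs with probability at least $\varepsilon/2\pi$. By a union bound, some list of
$$\ell=\lceil4\pi hy/\varepsilon\rceil\le14hy/\varepsilon$$
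affine functions gives the $J$ points distinct sign vectors with no zero entries.

Compose these functions with the quadratic maps and apply (F2). This gives $J\le\exp(h)(8\mathrm e\ell/h)^h$, so $\exp(y)\le10^3y/\varepsilon$. Since $y\le\exp(y/2)$, we obtain $y\le2\log(10^3/\varepsilon)$. This bound is trivially true when $y<1$ as well.

Now (F3) gives $w(C)=w(\mathcal X)\lesssim\sqrt h$. But $C$ contains the ball of radius $1/R$, so $w(C)\gtrsim\sqrt n/R$. □

When both defects are small and of different orders, Lemma 2.3 does not suffice. The equations can force every feasible matrix to have large rank, so we have to detect feasible matrices with a few dominant eigenvalues. The next lemma does this through duality. For a single block it is related to the Gelfand width estimates of Carl and Defant [5] for the nuclear norm ball. Here we must also respect positivity and allow blocks of different sizes.

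Put $d'=\sum_iN_i^2$, so that $d\le d'\le2d$, and define
$$k_i(m)=\min\Big\{\frac dm,\ \max\Big\{N_i,\frac d{mN_i}\Big\}\Big\}.\tag{2.1}$$

**Lemma 2.4.** *Let $\mathcal N\subset\mathcal S^N$ be a subspace of dimension $m\le10^{-6}d$ that contains $I$. Let $\omega$ and $\kappa$ be block scalar, with $\omega_i=N_i/d'$ and $\kappa_i=\sqrt{\omega_ik_i(m)}$. Let $\alpha:\mathcal N^\perp\to\mathbb R^n$ be linear, with $\|\alpha U\|\le1$ whenever $\omega+U\succeq0$. Then there is a subspace of $\mathcal S^N$ of codimension at most $d/10$ all of whose elements $T$ satisfy*
$$\kappa T\in\mathcal N^\perp,\qquad\|\alpha(\kappa T)\|\le10^{11}\|T\|.$$

*Proof.* Extend $\alpha$ by zero on $\mathcal N$. Let $\mathcal E$ be the span of the right singular vectors of $T\mapsto\alpha(\kappa T)$ whose singular values exceed $10^{11}$. If $\dim\mathcal E\le d/20$, the subspace $\mathcal E^\perp\cap\kappa^{-1}\mathcal N^\perp$ has the required properties. We assume that $\dim\mathcal E>d/20$ and reach a contradiction.

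Each $E\in\mathcal E$ equals $\kappa\alpha^Ty$ for some $y$ with $\|y\|\le10^{-11}\|E\|$. Hence
$$|\kappa^{-1}E\bullet U|\le10^{-11}\|E\|\quad\text{whenever }U\in\mathcal N^\perp,\ \omega+U\succeq0.\tag{2.2}$$
Set $\eta=10^{-4}$, $\lambda=10^6$ and $L=\lambda m$. Then $L\le d$ and
$$(4^m+2)\exp(-\eta L/4)<10^{-5}.\tag{2.3}$$

*Step 1: finitely many majorants.* Let $\mathcal D=\{B\in\mathcal N\mid B\succeq0,\ B\bullet\omega\le1\}$. This set is compact and convex, and has interior in $\mathcal N$. The function $Y\mapsto\operatorname{vol}(\mathcal D\cap(Y-\mathcal D))$ is supported on $2\mathcal D$ and has integral $(\operatorname{vol}\mathcal D)^2$. So for some $Y\in2\mathcal D$ the symmetric set
$$\mathcal D_0=(\mathcal D-Y/2)\cap(Y/2-\mathcal D)$$
has volume at least $2^{-m}\operatorname{vol}\mathcal D$.

Take a maximal family of disjoint translates $B_j'+\mathcal D_0$ with $B_j'\in\mathcal D$. They lie in $2\mathcal D-Y/2$, so there are at most $4^m$ of them. By maximality, each $B\in\mathcal D$ lies in some $B_j'+2\mathcal D_0\subset B_j'+Y-2\mathcal D$. With $B_j=B_j'+Y$ we conclude that
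$$B_j\succeq0,\qquad B_j\bullet\omega\le3,\qquad\text{each }B\in\mathcal D\text{ satisfies }B\preceq B_j\text{ for some }j.\tag{2.4}$$

Let $P_j$ be the spectral projector of $B_j$ for the eigenvalues at most $3/\eta$, and let $\bar P_j=I-P_j$. Then $\bar P_j\bullet\omega\le\eta$. Write $\mathcal P_j$ for the orthogonal projection $U\mapsto P_jUP_j$ of $\mathcal S^N$.

*Step 2: a covariance supported on matrices of low rank.* Put
$$\theta_i=\min\{1,L\omega_iN_i\},\qquad r_i=\lceil L\omega_i\rceil\le N_i.$$
Choose, independently, Bernoulli variables $\xi_i$ of mean $\theta_i$ and uniformly random orthogonal projectors $\Pi_i$ of rank $r_i$ on $\mathbb R^{N_i}$. Define $H\in\mathcal S^N$, an operator $\Sigma$ on $\mathcal S^N$, and a linear function $\psi$ by
$$H(i)=\frac{\xi_i\omega_i}{\theta_ir_i}\Pi_i,\qquad\Sigma U=\tfrac12(HU+UH),\qquad\psi(W)=\sum_iN_i\,H(i)\bullet W(i).$$
We have $0\preceq H\preceq I/L$ and $\mathbb EH=I/d'$. Therefore
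$$0\preceq\Sigma\preceq\mathrm{Id}/L,\qquad\mathbb E\Sigma=\mathrm{Id}/d',\qquad\mathbb E\psi(W)=\omega\bullet W.$$

We claim that
$$\mathbb E\exp\big(L\psi(W)/4\big)\le\exp\big(L\,\omega\bullet W/2\big)\qquad\text{for }0\preceq W\preceq I.\tag{2.5}$$
By independence it suffices to show that $\zeta=LN_iH(i)\bullet W(i)$ satisfies $\mathbb E\exp(\zeta/4)\le\exp(\mathbb E\zeta/2)$.

If $\theta_i<1$, then $r_i=1$ and $0\le\zeta\le1$. So $\exp(\zeta/4)\le1+\zeta/2$, which is enough.

If $\theta_i=1$, then $\zeta=\beta N_i\Pi_i\bullet W(i)$ with $\beta=L\omega_i/r_i\le1$. Realize $\Pi_i$ as the projector onto the range of a standard Gaussian $N_i\times r_i$ matrix $\Gamma$. Orthogonal invariance gives $\mathbb E[\Gamma\Gamma^T\mid\Pi_i]=N_i\Pi_i$. By Jensen's inequality,
$$\mathbb E\exp(\zeta/4)\le\det\big(I-\tfrac\beta2W(i)\big)^{-r_i/2}\le\exp\big(\tfrac{\beta r_i}2\operatorname{trace}W(i)\big)=\exp(\mathbb E\zeta/2).$$
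This proves (2.5).

Next we bound two traces. The operator $\mathrm{Id}-\mathcal P_j$ is dominated by $U\mapsto\bar P_jU+U\bar P_j$. These operators and $\Sigma$ are also positive semidefinite on skew matrices. So computing the traces on all block diagonal matrices gives upper bounds:
$$\operatorname{trace}\Sigma\le\psi(I),\qquad\operatorname{trace}\big((\mathrm{Id}-\mathcal P_j)\Sigma\big)\le2\psi(W_j),$$
where
$$W_j(i)=\frac12\Big(\bar P_j(i)+\frac{\operatorname{trace}\bar P_j(i)}{N_i}I\Big).$$
Here $0\preceq W_j\preceq I$ and $\omega\bullet W_j\le\eta$. By (2.5), each of the events $\psi(I)>3$ and $\psi(W_j)>3\eta$ has probability at most $\exp(-\eta L/4)$.

Let $\mathcal P_{\mathcal E}$ be the orthogonal projection onto $\mathcal E$. The variable $\operatorname{trace}(\mathcal P_{\mathcal E}\Sigma)$ has mean $\dim\mathcal E/d'\ge1/40$. It lies between $0$ and $\psi(I)=\sum_i\xi_i\omega_iN_i/\theta_i$, whose second moment is at most $1+1/L\le2$. By the Paley–Zygmund inequality it is at least $1/80$ with probability at least $1/12800$. In view of (2.3), we may fix $H$ so that, for all $j$,
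$$\operatorname{trace}\Sigma\le\psi(I)\le3,\qquad\operatorname{trace}(\mathcal P_{\mathcal E}\Sigma)\ge\tfrac1{80},\qquad\operatorname{trace}\big((\mathrm{Id}-\mathcal P_j)\Sigma\big)\le6\eta.\tag{2.6}$$

*Step 3: test matrices.* Let $g$ be standard Gaussian in $\mathcal S^N$. Let $\mathcal R_j$ be the orthogonal projection onto $\Sigma^{1/2}\mathcal P_j(\kappa\mathcal N)$, a space of dimension at most $m$. Put
$$G=\Sigma^{1/2}g,\qquad E=\mathcal P_{\mathcal E}G,\qquad G_j=\mathcal P_j\Sigma^{1/2}(g-\mathcal R_jg).$$
By construction $\kappa G_j\perp\mathcal N$. The difference
$$G-G_j=(\mathrm{Id}-\mathcal P_j)\Sigma^{1/2}g+\mathcal P_j\Sigma^{1/2}\mathcal R_jg$$
is an orthogonal sum. So it is $\sqrt{2/L}$-Lipschitz in $g$, and $\mathbb E\|G-G_j\|^2\le6\eta+m/L\le7\eta$.

Both $\|G\|$ and $\|E\|$ are $L^{-1/2}$-Lipschitz in $g$. By (2.6) and the variance bound in (F5), we have $\mathbb E\|G\|\le\sqrt3$ and $\mathbb E\|E\|\ge0.11$. The tail bound in (F5) and (2.3) now let us fix $g$ so that
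$$\|G\|\le3,\qquad\|E\|\ge\tfrac1{10},\qquad\|G-G_j\|\le4\sqrt\eta=\tfrac1{25}\quad\text{for all }j.$$
It follows that $\|G_j\|\le4$ and
$$E\bullet G_j\ge\|E\|^2-\|E\|/25\ge\|E\|/20.\tag{2.7}$$

We also have $\theta_ir_ik_i(m)\le2\lambda N_i$. If $L\omega_i>1$, this follows from $r_i\le2L\omega_i$ and $k_i(m)\le d/m$. Otherwise $r_i=1$, and it follows from $\theta_iN_i\le N_i$ and $\theta_id/(mN_i)\le\lambda N_i$.

Every matrix in the range of $\Sigma$ has rank at most $2\xi_ir_i$ in block $i$, and hence so does $G_j$. By Cauchy–Schwarz,
$$\|\kappa G_j\|_*\le\|G_j\|\Big(2\sum_i\xi_ir_i\omega_ik_i(m)\Big)^{1/2}\le4\sqrt{4\lambda\psi(I)}\le14\cdot10^3.\tag{2.8}$$

*Step 4: duality.* Put $A=\kappa^{-1}E$ and $t=10^{-11}\|E\|$. Maximize and minimize $A\bullet X$ over the matrices $X\succeq0$ with $X-\omega\in\mathcal N^\perp$. The point $\omega$ is strictly feasible, and by (2.2) the two optimal values differ by at most $2t$. Semidefinite duality gives $B_-,B_+\in\mathcal N$ with
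$$B_-\preceq A\preceq B_+,\qquad(B_+-B_-)\bullet\omega\le2t.$$
By (2.4) there is a $j$ with $0\preceq A-B_-\preceq2tB_j$. So $\|P_j(A-B_-)P_j\|_{\rm op}\le6t/\eta$. Since $\kappa G_j\perp\mathcal N$ and $G_j=P_jG_jP_j$, estimate (2.8) gives
$$E\bullet G_j=(A-B_-)\bullet\kappa G_j\le\frac{6t}\eta\cdot14\cdot10^3<\frac{\|E\|}{100}.$$
This contradicts (2.7). □

We turn to the constructions. For $N$ of total order $k=\sum_iN_i\ge2$, let
$$\Delta_N=\{U\in\mathcal S^N\mid\operatorname{trace}U=0,\ I+U\succeq0\}.$$
This is a body in the space of traceless matrices, and $X=x_0I+U\mapsto(x_0,U)$ is a lift of it with defects $(0,0)$. Self-duality of $\mathcal S^N_+$ gives $\Delta_N^*=\Delta_N/k$. Since $\operatorname{rad}\Delta_N=\sqrt{k(k-1)}$, the distortion is $k-1$.

**Lemma 2.5.** *If $p\le n$, then $R(n,p,0)^2\lesssim\min\{n,\ n^{3/2}/(p+1)\}$. If $p\ge n$, then $R(n,p,0)^2\lesssim\max\{1,\ n/\sqrt p\}$.*

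*Proof.* Let $p\le n$. By Gauss's theorem every positive integer is a sum of at most three triangular numbers. So there is an $N$ with at most three blocks and $d=n+1+p$. Its total order satisfies $k\lesssim\sqrt n$.

Let $C$ be the orthogonal projection of $\Delta_N$ onto a subspace $\mathcal G$ of codimension $p$ in the traceless matrices. Then $C$ has a lift with defects $(p,0)$, and
$$\operatorname{rad}C\le k,\qquad C^*=(\Delta_N/k)\cap\mathcal G.$$
The set $\Delta_N/k$ has radius at most $1$. Its Gaussian width is the expected largest eigenvalue of a standard Gaussian element of $\mathcal S^N$, which is $\lesssim\sqrt k$. By (F4) we can choose $\mathcal G$ so that $(\operatorname{rad}C^*)^2\lesssim\min\{1,k/(p+1)\}$. This proves the first assertion. Using $n$ auxiliary variables, it also proves the second for $p\le12n$.

Let $p>12n$. Put $b=\lfloor\sqrt{p/3}\rfloor$ and $a=\lceil n/b\rceil$, so that $a\le b$. The unit ball of the nuclear norm on $a\times b$ matrices is
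$$\{2X_{12}\mid X\in\mathcal S^{a+b}_+,\ \operatorname{trace}X=1\},$$
where $X_{12}$ is the off-diagonal block. Its distortion is $\sqrt a$. An orthogonal projection onto $n$ coordinates does not increase the distortion. The projected body has a lift with $\mathcal V=\mathcal S^{a+b}$, whose dimension is at most $3b^2\le p$. □

**Lemma 2.6.** *Suppose that bodies $C_j\subset\mathbb R^{n_j}$, $1\le j\le t$, have distortion at most $R$ and lifts with defects $(p_j,q_j)$. Then some body of dimension $\sum_jn_j$ and distortion at most $R$ has a lift with defects*
$$\Big(\sum_jp_j+2(t-1),\ \sum_jq_j+2(t-1)\Big).$$

*Proof.* By induction we may take $t=2$. Scale both bodies to have inner radius $1$, and let $\gamma_1,\gamma_2$ be their gauges. The body
$$\{(\bar x_1,\bar x_2)\mid\gamma_1(\bar x_1)^2+\gamma_2(\bar x_2)^2\le1\}$$
lies between the balls of radii $1$ and $R$. To lift it, take $X_j\in\mathcal V_j$, write $\pi_jX_j=(t_j,\bar x_j)$, and add the block
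$$\begin{bmatrix}x_0+t_1&t_2\\t_2&x_0-t_1\end{bmatrix}.$$
Map the result to $(x_0,\bar x_1,\bar x_2)$. The new block is positive semidefinite exactly when $x_0\ge(t_1^2+t_2^2)^{1/2}$, so the image is the required cone. Both assumptions are inherited. We have added two equations and the two auxiliary variables $t_1,t_2$. □

An interval is a copy of $\Delta_{(1,1)}$. Applying Lemma 2.6 to $n$ intervals gives a lift of the ball itself with $p=q=2(n-1)$.

## 3. MAIN RESULTS

The preceding estimates and constructions match for all values of the parameters.

**Theorem 3.1.** *Let $n\ge1$ and $p,q\ge0$ be integers. Put $u=\max\{p,q\}+1$ and $v=\min\{p,q\}+1$. Then*
$$R(n,p,q)^2\asymp\begin{cases}\dfrac nv&\text{if }u\le\sqrt{nv},\\[2ex]\dfrac{n^{3/2}}{u\sqrt v}&\text{if }\sqrt{nv}\le u\le n,\\[2ex]\max\Big\{1,\dfrac n{\sqrt{uv}}\Big\}&\text{if }u\ge n.\end{cases}$$

*Proof.* The right side equals
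$$\Phi(n,u,v)=\max\Big\{1,\ \frac n{\sqrt{uv}},\ \min\Big\{\frac nv,\frac{n^{3/2}}{u\sqrt v}\Big\}\Big\}.$$
This function is nonincreasing in $u$ and $v$ and homogeneous of degree zero. It changes by a bounded factor when its arguments do.

We begin with the lower bound. By monotonicity and duality it suffices to consider a body $C$ of distortion $R$ with a lift whose defects are exactly $(p,q)$, where $p\ge q$.

Suppose first that $u>10^{-6}n$. Then $d\lesssim u$, and Lemma 2.3 gives
$$R^2\gtrsim\frac n{\sqrt{uv}}\gtrsim\frac{n^{3/2}}{u\sqrt v}.$$
Since also $R\ge1$, we have $R^2\gtrsim\Phi(n,u,v)$.

Now suppose that $u\le10^{-6}n$. Apply Lemma 1.2 with $\omega_i=N_i/d'$, and write $\widehat U=\Lambda^{-1/2}U\Lambda^{-1/2}$. Define $\mathcal N$ and $\mathcal N'$ by
$$\mathcal N^\perp=\{U\mid\operatorname{trace}U=0,\ \widehat U\in\mathcal V\},\qquad\mathcal N'^\perp=\{V\mid\operatorname{trace}V=0,\ \widehat V\in\mathcal V'\}.$$
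Both $\mathcal N$ and $\mathcal N'$ contain $I$, and their dimensions are $v$ and $u$. Put $\alpha U=\bar\pi\widehat U$ on $\mathcal N^\perp$ and $\alpha'V=\bar\pi'\widehat V$ on $\mathcal N'^\perp$.

Let $U\in\mathcal N^\perp$ satisfy $\omega+U\succeq0$. By Lemma 1.2, the matrices $\widehat\omega=\omega\Lambda^{-1}$ and $\widehat\omega+\widehat U$ are positive semidefinite elements of $\mathcal V$ whose images have zeroth coordinate $1$. So $\alpha U$ is a difference of two points of $C$, and $\|\alpha U\|\le2\operatorname{rad}C$. In the same way $\|\alpha'V\|\le2\operatorname{rad}C^*$ when $\omega+V\succeq0$.

The zeroth coordinates of $\pi\widehat U$ and $\pi'\widehat V$ vanish. So (1.2) gives
$$\alpha U\bullet\alpha'V=\sum_{l,l'}\frac{U_{ll'}V_{ll'}}{\Lambda_{ll}\Lambda_{l'l'}}\qquad(U\in\mathcal N^\perp,\ V\in\mathcal N'^\perp).\tag{3.1}$$

Apply Lemma 2.4 to $\alpha/(2\operatorname{rad}C)$ with $m=v$, and to $\alpha'/(2\operatorname{rad}C^*)$ with $m=u$. We get block scalar matrices $\kappa,\kappa'$ and two subspaces of codimension at most $d/10$.

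Call an index $l$ *heavy* if $\Lambda_{ll}^2>10\,\omega_{ll}$. Since $\|\Lambda\|=1$, the sum of $\omega_{ll}$ over the heavy indices is at most $1/10$. A row of block $i$ has $N_i=d'\omega_i$ entries. Hence the vanishing of all heavy rows imposes at most $d'/10\le d/5$ linear conditions.

There is therefore a matrix $T\ne0$ that lies in both subspaces and vanishes in the heavy rows and columns. Substituting $U=\kappa T$ and $V=\kappa'T$ in (3.1), we obtain
$$\frac1{10}\min_i\sqrt{k_i(u)k_i(v)}\;\|T\|^2\le\alpha(\kappa T)\bullet\alpha'(\kappa'T)\lesssim R\,\|T\|^2.$$

It remains to bound the minimum. By (2.1), we have $k_i(v)\ge d/(vN_i)$ and $k_i(v)\ge\sqrt{d/v}$. If $N_i\le d/u$, then $k_i(u)\ge N_i$, so $k_i(u)k_i(v)\ge d/v$. Otherwise $k_i(u)=d/u$, so $k_i(u)k_i(v)\ge d^{3/2}/(u\sqrt v)$. As $d\ge n$, we conclude that
$$R^2\gtrsim\min\Big\{\frac nv,\frac{n^{3/2}}{u\sqrt v}\Big\}=\Phi(n,u,v).$$

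For the upper bound, again take $p\ge q$. Put $t=\lfloor q/4\rfloor+1$, so that $v/4\le t\le v$ and $2(t-1)\le q/2$. If $t\ge n$, the lift of the ball after Lemma 2.6 shows that $R(n,p,q)=1$.

Otherwise write $n=n_1+\dots+n_t$ with nearly equal positive parts, and put $p_0=\lfloor p/(2t)\rfloor$. Then $n_j\asymp n/v$ and $p_0+1\asymp u/v$. By Lemma 2.5,
$$R(n_j,p_0,0)^2\lesssim\Phi(n_j,p_0+1,1)\asymp\Phi(n,u,v).$$
Lemma 2.6 combines these $t$ bodies without increasing the largest distortion. The defects of the result are at most $tp_0+q/2\le p$ and $q/2$. □

Theorem 3.1 shows that raising the larger defect from $v$ to $\sqrt{nv}$ improves the distortion by at most a constant factor. We have not tried to optimize its constants.

For the sum of the defects there is a bound with small explicit constants, and it needs less than closeness to a ball. The *asymmetry* of a body $C$ is the least $\sigma$ with $-C\subset\sigma C$. Equivalently,
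$$\sigma=\max\{\bar x\bullet\bar z\mid\bar x\in C,\ \bar z\in C^*\}.$$
It is at most the distortion.

**Theorem 3.2.** *Every lift of a body in $\mathbb R^n$ with asymmetry $\sigma$ has defects satisfying*
$$p+q+1\ge\frac n{\sigma(\sigma+2)}.$$
*In particular, $p+q+1\ge n/3$ for the unit ball of any norm.*

*Proof.* Put $m=p+q+1$, and apply Lemma 1.2 with $\omega_i=(N_i+1)/(2d)$. The numbers $\Lambda_{ll}^2/\omega_{ll}$ have mean $1$ under the probability weights $\omega_{ll}$. By Jensen's inequality,
$$\omega\Lambda^{-1}\bullet\omega^{1/2}=\sum_l\omega_{ll}\,(\Lambda_{ll}^2/\omega_{ll})^{-1/2}\ge1.$$
The compact set $\{F\in\mathcal V\cap\mathcal V'\mid F\succeq0,\ F\bullet\Lambda=1\}$ contains $\omega\Lambda^{-1}$. So it has an extreme point $F$ with $F\bullet\omega^{1/2}\ge1$. The set is defined by at most $m$ equations, so the block ranks $a_i$ of $F$ satisfy (F1).

Both $\pi F$ and $\pi'F$ have zeroth coordinate $1$. By (1.2),
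$$\|F\|^2=1+\bar\pi F\bullet\bar\pi'F\le1+\sigma.$$
Cauchy–Schwarz on the range of $F$ now gives $1\le(1+\sigma)\sum_i\omega_ia_i$. Since $a_i\le N_i$,
$$\sum_i(N_i+1)a_i\le\sum_i\sqrt{N_i(N_i+1)}\sqrt{a_i(a_i+1)}\le2\sqrt{dm}.$$
Hence $d\le(1+\sigma)^2m$. The theorem follows because $d=n+m$. □

**Corollary 3.3.** *Let $R\ge1$, and consider all lifts of all bodies in $\mathbb R^n$ of distortion at most $R$.*

*(a) Each of them satisfies $(p+1)(q+1)\gtrsim n^2/R^4$.*

*(b) The least value of $\max\{p,q\}+1$ among them is $\asymp\max\{1,n/R^2\}$.*

*Proof.* Part (a) holds because $\Phi\ge n/\sqrt{uv}$, and it implies the lower bound in (b). For the upper bound, take $u=v=\lceil cn/R^2\rceil$ with $c$ a large absolute constant. If $u\le n$, Theorem 3.1 gives a body of distortion at most $R$. Otherwise $R^2<c$, and we use the lift of the ball with $p=q=2(n-1)$. □

By Lemma 2.2, part (b) gives the order of the corank that the best lift creates in the worse of the two cases. For fixed $R$ and large $n$, this corank is proportional to $n$. By part (a), a lift that preserves regularity in one of the two cases has corank $\gtrsim n^2/R^4$ in the other, once $n/R^2$ is large.

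*Remark 3.4.* Theorem 3.2 is sharp to within a factor of two for every integer $\sigma\ge1$. Indeed, the Cartesian product of $t$ copies of $\Delta_{(\sigma+1)}$ has asymmetry $\sigma$ and dimension $n=t\sigma(\sigma+3)/2$. Equating the traces of the $t$ blocks gives a lift with defects $(0,t-1)$, for which
$$p+q+1=\frac{2n}{\sigma(\sigma+3)}.$$
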